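# Recoverability with Incomplete Data: The Linear Case Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Gaussian model, the mean and variance of a variable can often be recovered even when the variable causes its own missingness. We ask whether the known sufficient conditions can be completed to an efficient graphical criterion. A parameter counts as recoverable if the observed distribution determines it for every positive missingness mechanism that the graph allows. We prove that deciding this is coNP-hard for a mean, a variance, a covariance or a path coefficient. Hardness holds for graphs of bounded in-degree with no latent variables and no edges between missingness indicators. It holds whether recovery is required for almost all path coefficients or for all nonzero ones. Its source is a structure in which the data always determine one of two means, although neither mean is recoverable. For graphs without latent variables or edges between indicators, we also give a complete polynomial-time criterion when no self-masked variable affects the missingness of another variable.

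## 1 Introduction

A variable is *self-masked* when its own value influences whether it is recorded. Without assumptions on the distribution, self-masking rules out recovery. Indeed, if there are no latent variables and no edges between missingness indicators, the joint distribution is recoverable exactly when no variable is self-masked (Mohan *et al.* [2013]). Nabi *et al.* [2020] give a complete criterion for the joint law of the variables and indicators in general graphs.

Mohan, Thoemmes and Pearl [2018] showed that linearity overcomes this obstacle. In their quasi-linear model the variables obey linear Gaussian equations and the missingness mechanisms are unrestricted. They recover the moments of a self-masked variable from regressions on its neighbors. Their conditions are sufficient, and leave open which graphs permit recovery. For nonparametric causal effects, the corresponding question is answered by a complete polynomial-time algorithm (Shpitser and Pearl [2006]).

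In this paper we show that the linear case has no such algorithm unless P = NP. From a Boolean formula we build a graph of bounded in-degree, with no latent variables and no edges between indicators, that contains a self-masked variable $Y$. For every choice of nonzero path coefficients, $E(Y)$ is recoverable exactly when the formula is unsatisfiable (Theorem 3). Hence, unless NP = coNP, no sound set of recovery rules with short, checkable derivations is complete. These results concern recovery under *every* positive mechanism. They make no claim about recovery under a typical mechanism.

Our positive arguments use two established ideas. One is the shadow variable, which is associated with an incomplete variable but does not enter its mechanism (Tang *et al.* [2003]; d'Haultfoeuille [2010]; Li *et al.* [2023]). The other is the identification of a factor from three indicators (Anderson and Rubin [1956]). Gaussian models with nonignorable missingness have also been studied under parametric mechanisms (Miao *et al.* [2016]), low-rank structure (Sportisse *et al.* [2020]) and known mechanisms (Bhattacharyya *et al.* [2025]). The closest hardness result we know is that of Dörfler *et al.* [2024]. It concerns complete data with latent confounders, and its input includes a particular covariance matrix. Our input is the graph and the target alone.

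Sections 2 and 3 set up the model, and Section 4 solves a tractable class. Sections 5 and 6 prove the hardness theorem.

## 2 Preliminaries

### 2.1 Missingness Graphs

An m-graph $G$ contains a DAG on the substantive variables $V=V_o\cup V_m$. Those in $V_o$ are fully observed. Each $i\in V_m$ has an indicator $R_i$ and is recorded when $R_i=0$. No indicator is a parent of a substantive variable.

All our m-graphs are **simple**: they have no latent variables and no edges between indicators. We say that $i$ **sees** $j$ if $j$ is a parent of $R_i$. Thus $i$ is self-masked if it sees itself. The *Markov blanket* of $i$ consists of its parents, its children and their other parents, all taken in the DAG on $V$.

### 2.2 Linear Equations and Mechanisms

Each substantive variable is an affine function of its parents plus an independent Gaussian error of positive variance. The intercepts, path coefficients and error variances form the parameter $\theta$. We write $\varphi$ for the resulting density of $V$.

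The indicators are independent given $V$. The mechanism
$$\pi_i(v)=P(R_i=0\mid V=v)\in(0,1]$$
is an arbitrary measurable function of the variables that $i$ sees. We put $\pi_S=\prod_{i\in S}\pi_i$. A *model* is a pair $(\theta,\pi)$. This is the quasi-linear model of Mohan, Thoemmes and Pearl [2018] on a simple m-graph.

### 2.3 Recoverability

The *manifest distribution* is the law of the indicators and the recorded values. Two models are *equivalent* if their manifest distributions agree.

**Definition 1** (Recoverability). *A quantity $Q(\theta)$ is recoverable at $\theta$ if, for every $\pi$, each model $(\theta',\pi')$ equivalent to $(\theta,\pi)$ has $Q(\theta')=Q(\theta)$. It is recoverable in $G$ if it is recoverable at almost every $\theta$.*

Some parameters must be excepted, since a neighbor with coefficient zero carries no information. Our hardness theorem is unchanged if "almost every $\theta$" is replaced by "every $\theta$ with nonzero path coefficients".

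Recoverability is also defined through consistent estimation (Mohan *et al.* [2013]). Appendix 8.1 shows that our theorems hold under that definition for a broad class of smooth mechanisms.

We do not assume that mechanisms are bounded away from zero. That assumption excludes logistic and probit selection, and it makes the question trivial. For equivalent models it would make the quadratic $\log(\varphi/\varphi')$ bounded, forcing $\varphi=\varphi'$. See Ma *et al.* [2024] and Morikawa *et al.* [2026] for such identification from tails.

## 3 The Manifest Distribution of a Quasi-linear Model

For $S\subseteq V_m$ define
$$g_S(v_{V_o},v_S)=\int \varphi(v)\,\pi_S(v)\,dv_{V_m\setminus S}. \tag{1}$$
Primes refer to a second model. Identities between densities hold almost everywhere.

**Lemma 1.** *Two models are equivalent if and only if $g_S=g'_S$ for all $S\subseteq V_m$.*

*Proof.* The function $g_S$ is the density of the variables $V_o\cup S$ on the event that every member of $S$ is recorded. So the manifest distribution determines it. Conversely, by inclusion and exclusion, their density on the event that exactly $S$ is recorded is
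$$\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}\int g_{S'}\,dv_{S'\setminus S}. \qquad\square$$

Let $n(\cdot\,;m,\sigma^2)$ denote the normal density. The following standard fact lets us remove the integral in (1).

**Lemma 2** (Deconvolution). *Let $F$ be integrable on $\mathbb R^k$ and let $b_1,\dots,b_k\neq0$. If*
$$\int F(\xi)\prod_j n(r_j;\,b_j\xi_j+c_j,\,\sigma_j^2)\,d\xi=0$$
*for almost every $r$, then $F=0$.*

*Proof.* The Fourier transform in $r$ equals $\hat F(b_1\omega_1,\dots,b_k\omega_k)$ times a function with no zeros. □

### 3.1 Recovery by a Shadow Variable: An Example

**Example 1.** Consider $X\to Y\leftarrow L$, where $X$ and $L$ are fully observed and $Y$ sees $Y$ and $L$. Let
$$q(y\mid l,x)=n(y;\,\mu+\alpha l+\gamma x,\,\sigma^2),\qquad \gamma\ne0.$$
Equivalent models satisfy $q\pi_Y=q'\pi'_Y$, so $q/q'$ does not depend on $x$. Differentiating its logarithm in $x$ gives
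$$\frac{\gamma}{\sigma^2}(y-\mu-\alpha l-\gamma x)=\frac{\gamma'}{\sigma'^2}(y-\mu'-\alpha' l-\gamma' x). \tag{2}$$
The coefficients of $y$ give $\gamma/\sigma^2=\gamma'/\sigma'^2\neq0$. The remaining coefficients then give $q=q'$. Hence the law of $Y$ is recoverable.

The graphs of Section 5 contain this example, with $L$ itself self-masked.

## 4 A Complete Criterion for Isolated Self-masking

Call $i\in V_m$ **enclosed** if it sees itself and its entire Markov blanket. The next theorem follows from the usual shadow variable argument. It shows where the difficulty begins.

**Theorem 1** (Recovery under isolated self-masking). *Let $G$ be a simple m-graph in which no self-masked variable is seen by another variable. Then:*

1. *The joint law of the variables that are not enclosed is recoverable.*
2. *The mean and variance of an enclosed variable are not recoverable. Neither is its covariance with another variable, unless that covariance vanishes for all $\theta$.*

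*Proof.* For almost every $\theta$, the precision matrix has a nonzero $(i,j)$ entry whenever $j$ is in the Markov blanket of $i$. Fix such a $\theta$, take two equivalent models, and put $r_i=\pi_i/\pi'_i$. Lemma 1 for $S=V_m$ and for $S=V_m\setminus\{i\}$ gives
$$\int\varphi\,\pi_{V_m\setminus\{i\}}\,(r_i-1)\,dv_i=0.$$
If $i$ is not self-masked, $r_i$ leaves the integral, so $r_i=1$.

If $i$ is self-masked, the other mechanisms leave the integral. Thus $r_i$ has conditional mean one given all variables other than $i$. Suppose $i$ does not see some $j$ in its Markov blanket. Varying $v_j$ moves the conditional mean of $i$ over the real line without changing $r_i$. Completeness of the normal location family gives $r_i=1$.

Now let $S$ consist of the members of $V_m$ that are not enclosed. Then $\pi_S=\pi'_S$, and this function involves no enclosed variable. Dividing $g_S=g'_S$ by it proves the first claim.

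For the second, replace an enclosed variable $i$ by any invertible affine function of itself. The new density $\varphi'$ belongs to the same linear model and has the same marginal on $V\setminus\{i\}$. The ratio $\varphi/\varphi'$ involves only variables that $i$ sees. Take
$$\pi_i=\frac{\varphi'}{\varphi+\varphi'},\qquad \pi_i'=\frac{\varphi}{\varphi+\varphi'},$$
and let all other mechanisms equal $1/2$. The two models are equivalent by Lemma 1. □

## 5 Recoverability under Interacting Self-masking

We now allow self-masked variables to see one another. We describe a family of such graphs and determine exactly when they permit recovery.

**Definition 2** (Wiring). *A wiring consists of:*

- *a finite set $H$;*
- *disjoint triples $(A,B,W)$ of elements of $H$, called switches;*
- *an element $L\in H$ that lies in no switch;*
- *nonempty subsets $J\subseteq H$, called links.*

*No link contains the $W$ of a switch, or both the $A$ and the $B$ of one switch.*

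The m-graph of a wiring has $V_m=H\cup\{Y\}$. Its fully observed variables are a root $X$, three **probes** for each $h\in H$, and a variable $D_J$ for each link $J$. The substantive edges are:

- $X\to h$ for each $h\in H$;
- $A\to B\leftarrow W$ for each switch;
- $X\to P\leftarrow h$ for each probe $P$ of $h$;
- $h\to D_J$ for each $h\in J$;
- $X\to Y\leftarrow L$.

Note that $X$ is not a parent of $D_J$. The parents of the indicators are as follows.

| Variable | What it sees |
|---|---|
| $Y$ | $Y$ and $L$ |
| $W$ of a switch | $W$, $A$, $B$ and $X$ |
| $A$ of a switch | itself, its Markov blanket except $B$, and the probes of $W$ |
| any other $h\in H$, including $B$ and $L$ | itself and its Markov blanket |

Let $b_{Jh}$ be the coefficient of $h\to D_J$ and $\gamma$ that of $X\to Y$. Call $t\in\mathbb R^H$ **feasible** if
$$\sum_{h\in J}b_{Jh}t_h=0\ \text{ for each link},\qquad t_W=0\ \text{ and }\ t_At_B=0\ \text{ for each switch}. \tag{3}$$
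A feasible vector will describe a change $h\mapsto h+t_hX$ that the mechanisms can conceal.

**Theorem 2** (Recovery in a wiring). *Let $G$ be the m-graph of a wiring, and let all path coefficients of $\theta$ be nonzero.*

*(a) If every feasible $t$ has $t_L=0$, then $\gamma$ and the joint law of $(X,Y)$ are recoverable at $\theta$.*

*(b) Otherwise none of $E(Y)$, $var(Y)$, $cov(X,Y)$ and $\gamma$ is recoverable at $\theta$. This is witnessed by two models with nonzero path coefficients, in which every $\log\pi_i$ is a negative polynomial of degree at most two.*

Throughout this section, $p$ is the density of $V\setminus\{Y\}$. We display only its $H$-arguments, and likewise for the mechanisms. The value of $X$ is $x$.

### 5.1 What the Data Determine

Fix equivalent models $(\theta,\pi)$ and $(\theta',\pi')$. We assume nothing about the coefficients of $\theta'$. Write $u$ for the values of $H$ in the second model.

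**Lemma 3** (Affine ambiguity). *There are maps*
$$\xi_h=\tau_h(u_h)=a_hu_h+\beta_hx+c_h,\qquad a_h\neq0,$$
*such that the law of $(V_o,\xi)$ in the second model is the law of $(V_o,H)$ in the first. Moreover, $\sum_{h\in J}b_{Jh}\beta_h=0$ for every link $J$.*

*Proof.* The law of $V_o$ is the same in both models. Let $b_1,b_2,b_3$ be the coefficients of $h$ in the equations of its probes, and let $v=var(h\mid X)>0$. The covariances of the probes given $X$ satisfy
$$b_ib_jv=b_i'b_j'v'\qquad(i\ne j).$$
So the three ratios $b_i'/b_i$ have a common nonzero value $a_h$, and $a_h^2v'=v$.

Choose $\beta_h$ and $c_h$ so that $E'(\xi_h\mid X)=E(h\mid X)$. In the second model, probe $i$ is $b_i\xi_h$ plus an affine function of $X$ plus an error. Comparing its mean and variance given $X$ shows that this affine function and the error variance are those of the first model.

Thus the probes have the same conditional law given $(\xi,X,(D_J)_J)$ as they have given $(H,X,(D_J)_J)$ in the first model. Lemma 2, applied to one probe of each $h$, proves the first claim.

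It follows that $E'(D_J\mid u,x)$ equals $\sum_{h\in J}b_{Jh}\tau_h(u_h)$ plus a constant. Its coefficient of $x$ must vanish, because $X$ is not a parent of $D_J$. □

For $S\subseteq H$, let $\xi^S$ have coordinates $u_h$ for $h\in S$ and $\xi_h$ for $h\notin S$.

**Lemma 4** (Pointwise identities). *Let $S\subseteq H$. Suppose that no member of $S$ sees $Y$ or a probe of a variable in $H\setminus S$. Then*
$$p(\xi^S)\,\p_S(\xi^S)=p(\xi)\,\pi_S'(u)\prod_{h\in S}|a_h|,\qquad\text{where } \p_S:=\pi_S. \tag{4}$$

*Proof.* The variable $Y$ integrates out of (1). In $g'_S$, change the variables of integration from $u_h$ to $\xi_h$ for $h\notin S$. By Lemma 3, the equation $g_S=g'_S$ now says that the two sides of (4) have the same integral over $\xi_{H\setminus S}$.

Both sides depend on the probes of $H\setminus S$ only through the same Gaussian probe densities. Integrate out two of the three probes of each such variable and apply Lemma 2. □

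The next lemma is the source of the hardness.

**Lemma 5** (A switch moves on one side only). *In each switch, $\tau_W$ is the identity, and so is at least one of $\tau_A$ and $\tau_B$.*

*Proof.* Write $\ell=\log p$, $f_h=\log\pi_h$ and $f'_h=\log\pi'_h$. Lemma 4 applies to the four sets $\{W\}$, $\{B\}$, $\{B,W\}$ and $\{A,W\}$.

*Step 1.* For $S=\{W\}$ it gives
$$\ell(\xi^{\{W\}})-\ell(\xi)=\log|a_W|+f_W'(u)-f_W(\xi^{\{W\}}).$$
The right side involves no probe. The left side is affine in the first probe of $W$, with slope a nonzero multiple of $u_W-\xi_W$. Hence $\tau_W$ is the identity, and
$$f'_W(u)=f_W(\xi). \tag{5}$$

*Step 2.* Divide (4) for $\{B,W\}$ by (4) for $\{B\}$, and use (5). This gives $f_W(\xi^{\{B\}})=f_W(\xi)$. Listing the arguments in the order $A,B,W,X$, we obtain
$$f_W(a,b,w,x)=f_W(a,\tau_B(b),w,x) \tag{6}$$
for almost all $(a,b,w,x)$.

*Step 3.* For $S=\{A,W\}$, equations (4) and (5) give
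$$\ell(\xi^{\{A\}})-\ell(\xi)+f_W(\xi^{\{A\}})-f_W(\xi)=\log|a_A|+f'_A(u)-f_A(\xi^{\{A\}}).$$
Since $A$ does not see $B$, the right side is free of $b=\xi_B$. The only structural equation containing both $A$ and $B$ is that of $B$. Therefore
$$\kappa\,(u_A-\xi_A)\,b+f_W(u_A,b,w,x)-f_W(\xi_A,b,w,x) \tag{7}$$
does not depend on $b$. Here $\kappa\ne0$ is the coefficient of $A\to B$ divided by the error variance of $B$.

Evaluate (7) at $b$ and at $\tau_B(b)$, and subtract. This is legitimate because invertible affine maps preserve null sets. By (6) the $f_W$ terms cancel, leaving
$$\kappa\,\bigl(u_A-\tau_A(u_A)\bigr)\bigl(b-\tau_B(b)\bigr)=0.$$
This is a polynomial identity, so one of the two affine factors vanishes identically. □

*Proof of Theorem 2(a).* By Lemmas 3 and 5, the vector $\beta$ is feasible. Hence $\beta_L=0$, and $u_L$ is an affine function of $\xi_L$ alone.

Let $q$ and $q'$ be the conditional densities of $Y$ in the two models. Since $Y$ sees no probe, Lemmas 2 and 3 applied to $g_{\{Y\}}=g'_{\{Y\}}$ give
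$$q(y\mid\xi_L,x)\,\pi_Y(y,\xi_L)=q'(y\mid u_L,x)\,\pi'_Y(y,u_L).$$
For fixed $y$ and $\xi_L$, the ratio of these conditional densities is free of $x$. By (2), they are equal. So $\gamma=\gamma'$, and $(X,\xi_L,Y)$ has in the second model the law that $(X,L,Y)$ has in the first. □

### 5.2 Constructing Indistinguishable Models

Fix a feasible $t$. Replace each $h\in H$ by $h+t_hX$, and let
$$p'(u)=p(u-tx)$$
be the resulting density. It obeys linear equations along the same edges. Indeed, the equations of the $D_J$ are unchanged by (3). In every other equation only the coefficient of $X$ changes, and $X$ is already a parent.

Call a switch *active* if $t_A\ne0$. In an active switch $t_B=0$. Let $N$ consist of all $h$ with $t_h\ne0$, together with the $W$ of each active switch. Define nonzero numbers $s_h$, for $h\in N$, by
$$s_h=t_h\ \text{ if }t_h\neq0,\qquad s_W=b_At_A/b_W\ \text{ in an active switch},$$
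where $b_A$ and $b_W$ are the coefficients of $A\to B$ and $W\to B$.

For $S\subseteq H$, define $z^S$ by
$$z^S_h=\begin{cases}u_h,&h\in S,\\ u_h-t_hx,&h\notin S,\end{cases}$$
with one exception. In an active switch with $A\in S$ and $W\notin S$, put $z^S_W=u_W-s_Wx$. In words, when $A$ is recorded and $W$ is integrated out, $W$ takes over the displacement of $A$ in the equation for $B$. Note that $p'(u)=p(z^\emptyset)$.

**Lemma 6** (Concealing a feasible change). *For each $h\in H$ there are negative polynomials $f_h,f_h'$ of degree at most two, in the variables other than $Y$ that $h$ sees, such that for every $S\subseteq H$,*
$$p(z^S)\exp\sum_{h\in S}f_h(z^S)=p'(u)\exp\sum_{h\in S}f'_h(u). \tag{8}$$
*If $t_L\neq0$, then $f_L$ and $f'_L$ can be made smaller than any prescribed quadratics in $(L,X)$.*

*Proof.* Put
$$\Phi(S)=\log p(z^S)-\log p(z^\emptyset)+\sum_{h\in S}f_h(z^S).$$
We choose the $f_h$ so that $\Phi$ is *additive*, meaning $\Phi(S)=\sum_{h\in S}\Phi(\{h\})$, and so that $\Phi(\{h\})$ involves only variables seen by $h$. Then $f_h'=\Phi(\{h\})$ satisfies (8).

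Both requirements are preserved by sums. Since $\log p$ has one quadratic term for each structural equation, we may treat these terms separately. Start with all $f_h=0$.

*Terms of an active switch.* Let $\psi_B$ be the term of $B$. Let $\psi_W$ be the sum of the terms of $W$ and its probes. Add $-\psi_W$ to $f_A$ and add $-\psi_B$ to $f_W$. The table permits both.

If $A\notin S$, then $z_W^S=z_W^\emptyset$. So the total contribution of $\psi_W$ to $\Phi(S)$ is
$$\psi_W(z^S)-\psi_W(z^\emptyset)-\mathbf 1_{A\in S}\,\psi_W(z^S)=-\mathbf 1_{A\in S}\,\psi_W(z^\emptyset).$$
If $W\notin S$, then $\psi_B(z^S)=\psi_B(z^\emptyset)$, by the choice of $s_W$ and because $t_B=0$. So the total contribution of $\psi_B$ is likewise $-\mathbf 1_{W\in S}\,\psi_B(z^\emptyset)$. Both contributions have the required form.

*All other terms.* Let $\psi$ be any other term. It contains no $W$ from an active switch. Each $h$ that occurs in $\psi$ and has $t_h\neq0$ sees all variables of $\psi$. As $\psi$ is quadratic,
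$$\psi(z^S)-\psi(z^\emptyset)=\sum_{h\in S}\bigl(\psi(z^{\{h\}})-\psi(z^\emptyset)\bigr)+\sum_{\{h,k\}\subseteq S}\lambda_{hk}x^2 .$$
The constant $\lambda_{hk}$ vanishes unless both $h$ and $k$ occur in $\psi$ and $t_ht_k\neq0$.

For each such pair, choose one member $h$ and add $-(\lambda_{hk}/t_k)\,x\,v_k$ to $f_h(v)$. This contributes
$$-\mathbf 1_{h\in S}(\lambda_{hk}/t_k)\,x\,z_k^\emptyset-\mathbf 1_{h,k\in S}\,\lambda_{hk}x^2,$$
which removes the nonadditive term.

*Making the polynomials negative.* On $N$, seeing is symmetric: two distinct members see each other exactly when they share a link or are the $A$ and $W$ of a switch. Write $h\sim k$ for this relation. For $h\in N$ put
$$Q_h(v)=\sum_{k\sim h}\Bigl(\frac{v_k}{s_k}-\frac{v_h}{s_h}+\frac x2\Bigr)^2+\sum_j v_j^2 .$$
The second sum runs over the remaining variables that $h$ sees, other than $Y$. It includes $h$ and $X$.

The set function $\sum_{h\in S\cap N}Q_h(z^S)$ is additive. Indeed, when $h\in S$, the coordinates in the second sum do not depend on $S$. For a pair $h\sim k$, write $d=u_k/s_k-u_h/s_h$. The pair contributes

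- $(d-x/2)^2$ if only $h$ is in $S$;
- $(d+x/2)^2$ if only $k$ is in $S$;
- the sum of these two if both are in $S$.

Both $Q_h(v)$ and $Q_h(z^{\{h\}})$ are positive definite quadratic forms in the variables other than $Y$ that $h$ sees. For $h\in N$, subtract $M(1+Q_h)$ from $f_h$, with one common constant $M$. This preserves additivity and subtracts $M(1+Q_h(z^{\{h\}}))$ from $f'_h$. For large $M$ it gives negativity and the last assertion of the lemma.

For $h\notin N$, set $f_h=f'_h=-1$. □

For fixed $x$, the map $u\mapsto z^S$ is a translation that fixes the coordinates in $S$. So the two sides of (8) have equal integrals over the other coordinates, which is the condition of Lemma 1 for the variables other than $Y$. It remains to attach $Y$.

*Proof of Theorem 2(b).* Take a feasible $t$ with $t_L\neq0$, and write
$$q(y\mid l,x)=n(y;\,\mu+\alpha l+\gamma x,\,\sigma^2).$$
Rescale $t$ to be small. Then all path coefficients of $p'$ are nonzero, and so are
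$$a=\alpha-\gamma/t_L\qquad\text{and}\qquad b=\gamma/t_L.$$
Write $l'=l+t_Lx$ for the value of $L$ in the second model. We use $(l,l')$ as coordinates in place of $(l,x)$, so that $\alpha l+\gamma x=al+bl'$. For $\rho>1$ and any $\mu'$, define
$$q'(y\mid l',x)=n\bigl(y;\ \mu'+\rho a\,l+\rho^{-1}b\,l',\ \sigma^2\bigr).$$

*The mechanism of $Y$.* In $\log q'-\log q$, the terms in $l\,l'$ cancel. Hence
$$\log q'(y\mid l',x)-\log q(y\mid l,x)=f_Y(y,l)-f_Y'(y,l') \tag{9}$$
for some quadratics $f_Y$ and $f'_Y$.

The coefficient of $l^2$ in $f_Y$ is $a^2(1-\rho^2)/(2\sigma^2)$. The coefficient of $l'^2$ in $f_Y'$ is $b^2(\rho^{-2}-1)/(2\sigma^2)$. Both are negative. Subtracting the same large multiple of $1+y^2$ therefore makes both polynomials negative and preserves (9). Put $\pi_Y=e^{f_Y}$ and $\pi'_Y=e^{f_Y'}$.

*The mechanism of $L$.* Let $m_0=\mu+\alpha l$ and $m_1=\mu'+(\rho a+b/\rho)\,l$, and define
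$$\nu(y\mid l)=n\Bigl(y;\frac{3m_0+m_1}4,\frac{\sigma^2}2\Bigr),\qquad \nu'(y\mid l)=n\Bigl(y;\frac{m_0+3m_1}4,\frac{\sigma^2}2\Bigr).$$
Direct calculation gives $\nu'/\nu=n(y;m_1,\sigma^2)/n(y;m_0,\sigma^2)$. So (9) at $x=0$ yields
$$\nu(y\mid l)\,\pi_Y(y,l)=\nu'(y\mid l)\,\pi'_Y(y,l). \tag{10}$$

For $h\in H\setminus\{L\}$, take $\pi_h=e^{f_h}$ and $\pi'_h=e^{f'_h}$ from Lemma 6. Put
$$\pi_L=e^{f_L}\,\nu/q,\qquad \pi'_L=e^{f_L'}\,\nu'/q'.$$
This is permitted, since $L$ sees $Y$ and $X$. The quadratics $\log(\nu/q)$ and $\log(\nu'/q')$ have negative coefficients of $y^2$. They are therefore bounded above by quadratics in $(L,X)$, and Lemma 6 lets us arrange $\pi_L,\pi'_L<1$.

*Equivalence.* Let $S\subseteq V_m$. After the substitution $v_H=z^{S\cap H}$, the integrands of $g_S$ and $g'_S$ are the two sides of (8) for $S\cap H$, multiplied by the following factors.

| $S\cap\{L,Y\}$ | First model | Second model | Why they match |
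|---|---|---|---|
| $\emptyset$ | $q$ | $q'$ | both integrate to 1 in $y$ |
| $\{L\}$ | $\nu$ | $\nu'$ | both integrate to 1 in $y$ |
| $\{Y\}$ | $q\,\pi_Y$ | $q'\pi_Y'$ | (9), with $l=u_L-t_Lx$ and $l'=u_L$ |
| $\{L,Y\}$ | $\nu\,\pi_Y$ | $\nu'\pi'_Y$ | (10), with $l=u_L$ |

Thus $g_S=g'_S$ for all $S$, and the models are equivalent.

*The targets differ.* In the second model, the coefficients of $Y$ on $L$ and $X$ are $\rho a+b/\rho$ and $-\rho a t_L$. Both are nonzero for large $\rho$. As $\rho\to\infty$, we have $|\gamma'|\to\infty$ and
$$var'(Y)=\rho^2a^2\,var(L)+O(1),\qquad cov'(X,Y)=\rho a\,cov(X,L)+O(1).$$
Here $cov(X,L)\neq0$, because $X$ is the only parent of $L$. So for large $\rho$ these three targets differ from their values in the first model. Finally, choose $\mu'$ so that $E'(Y)\neq E(Y)$. □

**Example 2** (One of two means is always determined). Take $H=\{L,A,B,W\}$, with one switch and no links. Suppose that the path coefficients and $E(X)$ are nonzero.

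The unit vectors at $A$ and at $B$ are both feasible. Both have $t_L=0$, so we can apply Lemma 6 while keeping the equation of $Y$ and a constant $\pi_Y$. Hence neither $E(A)$ nor $E(B)$ is recoverable.

By Lemma 5, however, any two equivalent models with nonzero coefficients agree on one of these two means. A planar set in which any two points share a coordinate lies on a horizontal or a vertical line. So among such models, each manifest distribution determines $E(A)$ or determines $E(B)$. The graph does not say which.

## 6 The Complexity of Deciding Recoverability

Switches supply exclusive choices, and links transmit them. Together they encode Boolean satisfiability.

**Theorem 3** (Hardness of recoverability). *From a 3-CNF formula $F$ one can construct in polynomial time a simple m-graph $G_F$, with distinguished variables $X$ and $Y$ and with $O(|F|)$ nodes, where $|F|$ counts occurrences of literals. Each substantive variable has at most 4 parents, and each indicator has at most 13. For every $\theta$ with nonzero path coefficients:*

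1. *If $F$ is unsatisfiable, then $E(Y)$, $var(Y)$, $cov(X,Y)$ and the coefficient of $X\to Y$ are all recoverable at $\theta$.*
2. *If $F$ is satisfiable, then none of them is recoverable at $\theta$.*

*In particular, deciding recoverability of any one of these four targets is coNP-hard.*

*Proof.* We may assume that each clause has at most three literals and each Boolean variable occurs at most three times. This is achieved at linear cost by giving each occurrence its own variable and joining the copies in a cycle of implications (Tovey [1984]).

Number the clauses $1,\dots,m$. The set $H$ contains:

- an element $L_c$ for each clause $c$, with $L=L_1$;
- an element $T_\omega$ for each occurrence $\omega$ of a literal;
- a switch $(A_e,B_e,W_e)$ for each pair $e=(\omega,\omega')$ consisting of a positive and a negative occurrence of the same Boolean variable.

The links are:

- $\{L_c,L_{c+1}\}$ for each $c<m$;
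- $\{L_c\}\cup\{T_\omega:\omega\in c\}$ for each clause $c$;
- $\{T_\omega,A_e\}$ and $\{T_{\omega'},B_e\}$ for each $e=(\omega,\omega')$.

Let $G_F$ be the m-graph of this wiring. Its size is linear in $|F|$, and each link has at most four members. A variable $L_c$ or $T_\omega$ sees itself, $X$, three probes, at most three link variables and at most five other variables. All remaining indicators have fewer than 13 parents.

By Theorem 2, it suffices to show that a feasible $t$ with $t_L\neq0$ exists exactly when $F$ is satisfiable.

Suppose that $t$ is such a vector. Since all coefficients are nonzero, no link has exactly one member with $t_h\ne0$. Hence $t_{L_c}\neq0$ for every $c$, and every clause has an occurrence $\omega$ with $t_{T_\omega}\neq0$. If two such occurrences formed a complementary pair $e$, their links would force $t_{A_e}t_{B_e}\neq0$, contrary to (3). So these literals can all be made true, and $F$ is satisfiable.

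Conversely, fix a satisfying assignment and choose one true occurrence in each clause. Set $t_{L_1}=1$. Set $t$ to zero at every $W_e$ and at every unchosen $T_\omega$. The three kinds of links then determine, in turn, the other $t_{L_c}$, the values at the chosen occurrences, and all $t_{A_e}$ and $t_{B_e}$. Each link is used once, so every link equation holds. No two chosen occurrences are complementary, so $t_{A_e}t_{B_e}=0$ for every $e$. □

**Example 3.** For $F=(a)\wedge(\neg a)$, the wiring has one switch. Its links force $t_L$, $t_A$ and $t_B$ to vanish together, so $E(Y)$ is recoverable. The recovery proceeds by cases. The data fix one side of the switch, and either side determines the equation of $Y$ well enough to give its law.

**Corollary 1** (Limits of recovery criteria). *Consider recoverability of a mean in simple m-graphs.*

1. *Unless P = NP, no polynomial-time criterion is both sound and complete.*
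2. *Unless NP = coNP, no sound system of rules has polynomial-length, polynomial-time checkable derivations for all recoverable means.*
3. *Under the Exponential Time Hypothesis, recoverability on graphs with $k$ nodes cannot be decided in time $2^{o(k)}$.*

*All three statements hold even under the degree bounds of Theorem 3.*

*Proof.* Such a criterion would decide satisfiability. Such derivations would be short certificates of unsatisfiability. The third claim follows from the linear size of $G_F$ and the sparsification lemma (Impagliazzo *et al.* [2001]). □

## 7 Conclusions

Linearity makes recovery from self-masking possible, and it also makes recoverability hard to decide. For simple m-graphs in which no variable sees another self-masked variable, a Markov blanket test is complete. Once self-masked variables see one another, the problem is coNP-hard.

The pairs of models that witness failure use specially chosen mechanisms, so efficient criteria under additional nondegeneracy assumptions are not excluded. We have also proved no upper bound on the complexity. We do not know whether recoverability in quasi-linear models is decidable.

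## References

T W Anderson and H Rubin. Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 5, 1956.

A Bhattacharyya, C Daskalakis, T Gouleakis, and Y Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446, 2025.

X d'Haultfoeuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15, 2010.

J Dörfler, B van der Zander, M Bläser, and M Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

R Impagliazzo, R Paturi, and F Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

Y Li, W Miao, I Shpitser, and E J Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 2023. arXiv:2207.08535.

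T Ma, K A Verchand, T B Berrett, T Wang, and R J Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

W Miao, P Ding, and Z Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111(516):1673–1683, 2016.

K Mohan, J Pearl, and J Tian. Graphical models for inference with missing data. In *Advances in Neural Information Processing Systems 26*, pages 1277–1285, 2013.

K Mohan, F Thoemmes, and J Pearl. Estimation with incomplete data: The linear case. In *Proceedings of IJCAI*, 2018.

K Morikawa, Y Kano, and S Sugasawa. On ignorability beyond missing at random: Completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278, 2026.

R Nabi, R Bhattacharya, and I Shpitser. Full law identification in graphical models of missing data: Completeness results. In *Proceedings of ICML*, 2020.

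I Shpitser and J Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 2006.

A Sportisse, C Boyer, and J Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. In *Advances in Neural Information Processing Systems 33*, 2020.

G Tang, R J A Little, and T E Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 90(4):747–764, 2003.

C A Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

## 8 Appendix

### 8.1 Recoverability and Consistent Estimation

Call a mechanism *regular* if, for some integer $j$, we have $\pi_i(0)\ge1/j$ and, for every $r$, the function $\log\pi_i$ has Lipschitz constant at most $j(1+r)^j$ on the ball of radius $r$ about the origin. This class contains logistic and probit mechanisms with polynomial indices. It also contains every mechanism constructed in this paper.

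**Lemma 7.** *Let $Q$ be continuous and recoverable at every point of a set $\Theta_0$. Then a single estimator is consistent for $Q$ under all models with $\theta\in\Theta_0$ and regular mechanisms.*

*Proof.* Exhaust the whole parameter space by increasing compact sets $K_j$. Let $\mathcal M_j$ consist of the models with $\theta\in K_j$ whose mechanisms are regular with index $j$. By the Arzelà–Ascoli theorem, $\mathcal M_j$ is compact under convergence of parameters and locally uniform convergence of mechanisms. The manifest distribution is continuous on it in total variation.

Encode each record by its indicators and its values, with missing values set to zero. Measure the distance between laws by the supremum difference of their distribution functions. Given $n$ records, choose the least $j\le n$ for which a model in $\mathcal M_j$ is within $n^{-1/3}$ of the empirical law, and output $Q$ at such a model. It is enough to search a finite $n^{-1/3}/2$-net of each $\mathcal M_j$. Output zero if the search fails.

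Let $j_0$ be the least index for which $\mathcal M_{j_0}$ contains a model equivalent to the true one. By compactness, the laws with smaller indices stay a positive distance from the true law. Almost surely, the empirical law is eventually within $n^{-1/3}/2$ of the true law. So the procedure eventually selects $j_0$.

Every limit point of the selected models is equivalent to the true model, and hence has the true value of $Q$. Compactness and continuity of $Q$ give convergence. □

Conversely, no estimator is consistent under two equivalent models with different values of $Q$. Theorems 1–3 therefore also hold when recoverability means consistent estimation under all regular mechanisms.
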